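\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Len}{\operatorname{Len}}
\newcommand{\bt}{\bm\theta}
\newcommand{\bv}{\bm\vartheta}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\title{Finite-Sample Valid Simultaneous Rank Intervals\\ with the Exact Local Minimax Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Chandra and Xie (2025) construct confidence sets for the ranks of $K$ populations with finite-sample coverage. We determine how short simultaneous rank intervals with such a guarantee can be. We give a polynomial-time procedure that is valid in finite samples for independent populations, including populations ranked by quantiles of unknown distributions. In location models with Gaussian, Laplace or other exponential power noise and comparable known scales, it attains the local minimax total length as $K\to\infty$, with the exact leading constant, around every configuration of the scores. The optimum is explicit. It is the sum of the ranges of the ranks over norm balls whose radii depend on how crowded each population is. For dense, equally spaced Gaussian means, the new intervals are asymptotically at most half as long as those of Chandra and Xie, Tukey's method and its step-down version. They are also shorter, by a factor of at least $\sqrt2$, than any valid rescaling of Tukey's method.
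\end{abstract}

Key words: Rank inference; Finite-sample coverage; Repro samples method; Local minimax optimality; E-value.

\section{Introduction}

League tables of hospitals, schools and language models are computed from noisy measurements. A table is more informative when every entry carries an interval of plausible ranks. Readers decide which entries to look at after seeing the table, so these intervals should hold simultaneously. With many entries they tend to be long, and one would like to know how much of that length is unavoidable.

Consider populations $\mathcal P_1,\dots,\mathcal P_K$ with unknown scores $\bt=(\theta_1,\dots,\theta_K)$. The smallest and largest ranks of population $i$ are
\[
\underline r_i(\bt)=1+\#\{j:\theta_j<\theta_i\},\qquad
\overline r_i(\bt)=\#\{j:\theta_j\le\theta_i\}.
\]
They coincide when the scores are distinct. A family $\bm J$ of integer intervals $J_i=[\underline J_i,\overline J_i]$ \emph{covers} $\bt$ if $\underline J_i\le\underline r_i(\bt)$ and $\overline r_i(\bt)\le\overline J_i$ for all $i$. Its total length is $\Len(\bm J)=\sum_i|J_i|$, where $|J_i|$ is the number of integers in $J_i$.

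\subsection{Challenges in Optimal Rank Inference}

The usual way to bound a rank is to name the populations that are significantly below it and count them. This guards against extreme noise in both members of every pair. A rank depends only on how many populations lie below, and that number can be certified without naming any of them. Doing so efficiently is delicate, because nearby competitors create false evidence and distant ones do not, and we do not know which are which. A second difficulty is that the best division of the error probability among the $K$ intervals depends on the unknown scores.

\subsection{Main goal of the paper}

Theorem~1 of \citet{cx} shows that inverting a noise region of probability $1-\alpha$ gives a rank confidence set of level $1-\alpha$. It makes no claim about size and leaves the region to the user. We seek intervals with the same finite-sample guarantee whose total length cannot be improved to first order by any valid method.

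\subsection{Existing Approaches to Rank Inference}

\citet{klein} obtain rank intervals by counting non-overlapping simultaneous intervals for the scores. \citet{mogstad} count significant pairwise differences and add a step-down refinement, and \citet{fan} count significant differences for multiway comparisons. The Gaussian and quantile examples of \citet{cx}, which build on the repro samples method of \citet{xw}, also have this form. Counting resolved pairs remains common in recent work on leaderboards \citep{neuhof,li}.

The closest work on length is that of \citet{amgz}. They use Tukey's method, measure efficiency by average length, and propose lowering the threshold when there are no ties. In Section~3 of their preprint they leave open what an optimal procedure would be. \citet{amzsg} give another construction through the partitioning principle. For point estimation of a ranking from pairwise comparisons, optimal rates are due to \citet{cgz}. We know of no earlier result that identifies the optimal constant for simultaneous rank intervals.

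Several of our ingredients are known. Bounding a number of false hypotheses by combining $p$-values is the idea of \citet{bh} and \citet{gs}. Discarding large $p$-values by conditioning is due to \citet{zss} and \citet{epg}, and \citet{hs} use it to bound the number of positive parameters. We use the calibrators and products of e-values of \citet{vw}. Treating unknown quantities through a preliminary confidence set follows \citet{bb}; see also \citet{zf}. Our notion of optimality is in the spirit of \citet{hajek}.

\subsection{Main Contributions}

First, we construct simultaneous rank intervals that are valid for every $K$, with or without ties (Theorem~\ref{t:valid}). Second, we bound their total length by an explicit benchmark, uniformly over all score vectors (Theorem~\ref{t:upper}). Third, we show that no procedure beats this benchmark throughout a small neighborhood of any score vector, even if the procedure is designed for that neighborhood (Theorem~\ref{t:lower}). Finally, we quantify the gain over the counting methods above (Corollary~\ref{c:grid}).

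\subsection{Sample Data and Model Setup}

The data sets $\mathcal D_1,\dots,\mathcal D_K$ of the populations are independent. From $\mathcal D_k$ we compute a nonempty interval $C_k$ with $\PP(\theta_k\notin C_k)\le\alpha/(2K)$. For each real $t$ we also compute a $p$-value $p_k^-(t)$ for the hypothesis $\theta_k\ge t$ and a $p$-value $p_k^+(t)$ for the hypothesis $\theta_k\le t$. We assume that each of these $p$-values, when its hypothesis is true, satisfies
\begin{equation}\label{A}\tag{A}
\PP(p\le u)\le 2u\,\PP(p\le 1/2),\qquad 0\le u\le 1/2.
\end{equation}
This holds whenever $p$ has a nondecreasing density on $(0,1)$, and hence for one-sided tests in families with monotone likelihood ratio, randomized if the data are discrete.

The results on length concern the location model
\begin{equation}\label{model}
Y_k=\theta_k+\sigma_kU_k,\qquad 1\le\sigma_k\le\Delta,
\end{equation}
where the $\sigma_k$ are known and the $U_k$ are independent with density proportional to $\exp(-|u|^a/a)$, $a\ge1$. The normalization $\sigma_k\ge1$ is a choice of units. The case $a=2$ is the Gaussian Example~2.1 of \citet{cx}, and $a=1$ is Laplace noise.

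\subsection{Notations}

We write $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$, and
\[
\lambda=(a\log K)^{1/a},\qquad
\|\bm x\|=\Big(\sum_k|x_k/\sigma_k|^a\Big)^{1/a}.
\]
For Gaussian noise $\lambda=\sqrt{2\log K}$. We fix a positive sequence $\delta=\delta_K\to0$ with $\log(1/\delta)=o(\log K)$, such as $1/\log K$. Limits are taken as $K\to\infty$ with $a,\Delta,\alpha,\varepsilon$ fixed. In Theorems~\ref{t:upper} and~\ref{t:lower} and their proofs, all $o(\cdot)$ and $O(\cdot)$ terms are uniform in the scores, the scales, the population index and the competing procedure.

\section{Methodology and Theory}

\subsection{Level $1-\alpha$ Simultaneous Rank Intervals}

\textbf{Evidence from one population:} Put $\gamma=1/\log(eK)$ and
\[
f(p)=\begin{cases}\gamma(2p)^{\gamma-1},&p\le1/2,\\ 1,&p>1/2,\end{cases}
\qquad e_k^\pm(t)=f\big(p_k^\pm(t)\big).
\]
A large value of $e_k^-(t)$ is evidence that $\theta_k<t$. A population that appears to lie above $t$ has $e_k^-(t)=1$, so it does not dilute a product of such values.

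\textbf{Dividing the error probability:} Fix a bandwidth $h\in(0,\infty]$ and define
\begin{equation}\label{weights}
V_i=\{j:|\theta_j-\theta_i|\le h\},\qquad n_i=|V_i|,\qquad N=\sum_in_i,\qquad w_i=n_i/N.
\end{equation}
Crowded populations have the longest intervals, and we give population $i$ the share $w_i$ of the error probability. This share is unknown, so we replace it by
\[
\hat w_i=\frac{1+\#\{j\ne i:\operatorname{diam}(C_i\cup C_j)\le h\}}
{\#\{(j,l)\in[K]^2:\operatorname{dist}(C_j,C_l)\le h\}}.
\]
If $\theta_k\in C_k$ for all $k$, then $\hat w_i\le w_i$. The choice $h=\infty$ gives $\hat w_i=1/K$.

\textbf{Rank intervals:} Fix a mesh $\eta>0$. Let $\mathcal T_i$ be the set of $t\in\eta\mathbb Z$ for which $[t,t+\eta)$ meets $C_i$. Let $M_i^-$ be the largest size of a set $S\subseteq[K]\setminus\{i\}$ such that, for some $t\in\mathcal T_i$,
\begin{equation}\label{feas}
e_i^+(t+\eta)\Big\{1+\prod_{j\in S}e_j^-(t)\Big\}<\frac{8}{\alpha\hat w_i}.
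\end{equation}
Thus $M_i^-$ is the largest number of populations that could plausibly all lie at or above population $i$. Define $M_i^+$ in the same way, with $e_i^-(t)\{1+\prod_{j\in S}e_j^+(t+\eta)\}$ on the left. The maximum of an empty collection is $0$. Our intervals are
\begin{equation}\label{intervals}
I_i=[\,K-M_i^-,\ 1+M_i^+\,],\qquad i\in[K].
\end{equation}

\begin{theorem}\label{t:valid}
Suppose the populations are independent and \eqref{A} holds. For every $K\ge2$, $\alpha\in(0,1)$, $h$, $\eta$ and $\bt$,
\[
\PP(\bm I\text{ covers }\bt)\ge1-\alpha.
\]
\end{theorem}

All proofs are in the Appendix.

\textbf{Interpretation:} In the language of \citet{cx}, the left side of \eqref{feas}, evaluated at the true cell and the true set $S$, is a nuclear mapping. Their framework allows this mapping and its Borel set to depend on $\bt$, although their examples do not use that freedom. Here both depend on $\bt$. Coverage for any subset of the populations follows by restriction.

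\textbf{Example 2.1: Location model:} In \eqref{model}, let $F$ be the distribution function of $U_k$. Take $p_k^-(t)=F((Y_k-t)/\sigma_k)$ and $p_k^+(t)=1-p_k^-(t)$. The noise density is log-concave, so the family has monotone likelihood ratio and \eqref{A} holds. In this model we always use
\[
C_k=Y_k\pm\sigma_kF^{-1}\big(1-\alpha/(4K)\big),\qquad h=15\Delta\lambda,\qquad \eta=1.
\]

\textbf{Algorithm 1:}
\begin{quote}
\textbf{Step 1.} Compute the intervals $C_k$ and the weights $\hat w_i$.

\textbf{Step 2.} For each $i$ and $t\in\mathcal T_i$, sort the values $e_j^-(t)$, $j\ne i$. Find the largest $m$ for which the $m$ smallest values satisfy \eqref{feas}. Maximize over $t$ to obtain $M_i^-$.

\textbf{Step 3.} Compute $M_i^+$ likewise and report \eqref{intervals}.
\end{quote}
In Example~2.1 this takes $O(\lambda K^2\log K)$ operations and needs no simulation.

\subsection{Total length of the intervals}

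For the rest of this section we work in Example~2.1.

\textbf{The benchmark:} With $w_i$ computed from $\bt$ as in \eqref{weights}, give population $i$ the radius
\[
\rho_i=\big(a\log(1/w_i)\big)^{1/a}.
\]
For $c>0$, the extreme ranks of population $i$ over a ball of radius $c\rho_i$ are
\[
\underline o_i(c)=\min_{\|\bv-\bt\|\le c\rho_i}\underline r_i(\bv),\qquad
\overline o_i(c)=\max_{\|\bv-\bt\|\le c\rho_i}\overline r_i(\bv).
\]
The benchmark is
\begin{equation}\label{bench}
\cL(\bt;c)=\sum_{i=1}^K\ell_i(c),\qquad \ell_i(c)=\overline o_i(c)-\underline o_i(c)+1.
\end{equation}

\textbf{Local neighborhoods:} Let $\cN(\bt)$ consist of the vectors obtained from $\bt$ by moving a vanishing weighted fraction of the scores a limited distance:
\[
\cN(\bt)=\Big\{\bv:\ \max_k|\vartheta_k-\theta_k|\le2\Delta\lambda,\ \ \sum_{k:\vartheta_k\ne\theta_k}w_k\le\delta\Big\}.
\]
It contains $\bt$ itself.

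\begin{theorem}\label{t:upper}
For every $\varepsilon>0$, uniformly over $\bt\in\mathbb R^K$,
\[
\sup_{\bv\in\cN(\bt)}\ \EE_{\bv}\Big(\frac{\Len(\bm I)}{\cL(\bt;1+\varepsilon)}-1\Big)_+\longrightarrow0.
\]
\end{theorem}

\subsection{A matching lower bound and discussion}

\begin{theorem}\label{t:lower}
For every $\varepsilon\in(0,1/2]$, uniformly over $\bt\in\mathbb R^K$ and over all interval procedures $\bm J$, which may be randomized and may depend on $\bt$,
\[
\inf_{\bv\in\cN(\bt)}\PP_{\bv}\Big(\bm J\text{ covers }\bv\ \text{ and }\ \Len(\bm J)<(1-\varepsilon)\,\cL(\bt;1-\varepsilon)\Big)\longrightarrow0.
\]
If $\bt$ has distinct entries, the infimum may be restricted to vectors with distinct entries.
\end{theorem}

\textbf{Interpretation:} Any procedure of level $1-\alpha$ has, at some point of $\cN(\bt)$, length at least $(1-\varepsilon)\cL(\bt;1-\varepsilon)$ with probability at least $1-\alpha-o(1)$. For $\alpha<1/2$ and large $K$, Theorems~\ref{t:valid}--\ref{t:lower} therefore give, for every $\bt$,
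\[
(1-\varepsilon)\cL(\bt;1-\varepsilon)\ \le\
\inf_{\bm J\text{ of level }1-\alpha}\ \sup_{\bv\in\cN(\bt)}\operatorname{median}_{\bv}\Len(\bm J)
\ \le\ (1+\varepsilon)\cL(\bt;1+\varepsilon).
\]
The single procedure $\bm I$ achieves the upper bound for all $\bt$ at once. The slack inside $\cL$ is there because $\cL(\bt;c)$ can jump as a function of $c$ when the scores are clustered. The last sentence of Theorem~\ref{t:lower} shows that assuming distinct scores, as \citet{cx} do, brings no first-order gain.

\textbf{Behaviour of the benchmark:} Take $\sigma_k=1$ and $c=1$. For dense, evenly spread scores, $\ell_i$ is essentially the number of scores within $\rho_i$ of $\theta_i$. Only the noise of population $i$ is paid for. In an isolated pair both members can move, and the pair is unresolved exactly when its gap is at most $2^{1-1/a}\rho_i$. The ball interpolates between these cases.

The radius can be smaller than the Bonferroni value $\lambda$. Suppose $\lfloor K^\beta\rfloor$ scores, $1/2<\beta<1$, are evenly spread over a range $\lambda\log K$, and each remaining score is more than $h$ from all others. The crowded group accounts for almost all of $\cL$, and its members have $\rho_i\sim\beta^{1/a}\lambda$. This is why the weights are estimated from the data.

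\section{Case Studies}

\subsection{Ranking Equally Spaced Scores}

Let $\sigma_k=1$ in \eqref{model}. The counting rule $\bm J^q$ with threshold $q\ge0$ reports
\[
J_i^q=\big[\,1+\#\{j:Y_j<Y_i-q\},\ K-\#\{j:Y_j>Y_i+q\}\,\big].
\]

\begin{corollary}\label{c:grid}
Let $\theta_k=ks$, where $s=s_K>0$ satisfies $s/\lambda\to0$ and $Ks/\lambda\to\infty$. Put $L_K=2K\lambda/s$, and let $q=q_K$ be deterministic.
\begin{enumerate}
\item[(a)] $\cL(\bt;c)\sim cL_K$ for each fixed $c>0$, and $\EE_{\bt}\Len(\bm I)\le(1+o(1))L_K$.
\item[(b)] If $\PP(\max_kU_k-\min_kU_k\le q)$ is bounded away from zero, then $\EE_{\bt}\Len(\bm J^q)\ge(2-o(1))L_K$.
\item[(c)] If $\bm J^q$ has coverage at least $1-\alpha$ at all vectors with distinct entries, then $\EE_{\bt}\Len(\bm J^q)\ge(2^{1-1/a}-o(1))L_K$.
\end{enumerate}
\end{corollary}

Part (b) applies to Example~2.1 of \citet{cx} with a common symmetric tolerance, to Tukey's method, and to the method of \citet{klein}.

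For $\alpha<1/2$ it also bounds the step-down rule of \citet{mogstad} with critical values from the exact noise law. At every step, at least one orientation of each pair remains in the maximum that defines the critical value. By symmetry of the noise, the range exceeds that critical value with probability at most $2\alpha$. The step-down intervals therefore contain $\bm J^q$, with $q$ the $(1-2\alpha)$-quantile of the range.

Part (c) covers every valid rescaling of the kind proposed by \citet{amgz}. For Gaussian means, length is proportional to the standard error in this regime. The rules in (b) thus need at least four times our sample size to match our length, and those in (c) need at least twice as much.

\subsection{Ranking Quantiles of Unknown Distributions}

As in Section~3.1 of \citet{cx}, let $\mathcal D_k$ contain $m_k$ independent draws from an unknown $F_k$ with $F_k(\theta_k)=\zeta\in(0,1)$. Let $B_k(t)$ be the number of draws at most $t$. Let $\pi_k$ be the mass function of $\mathrm{Binomial}(m_k,\zeta)$, and let $W_k$ be an independent uniform variable on $(0,1)$. Put
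\[
p_k^-(t)=\sum_{b>B_k(t)}\pi_k(b)+W_k\,\pi_k(B_k(t)),\qquad p_k^+(t)=1-p_k^-(t).
\]
On the subinterval of $(0,1)$ corresponding to $B_k(t)=b$, the density of $p_k^-(t)$ is the ratio of the $\mathrm{Binomial}(m_k,F_k(t))$ mass at $b$ to $\pi_k(b)$. If $t\le\theta_k$, then $F_k(t)\le\zeta$ and this ratio is nonincreasing in $b$. Larger $b$ corresponds to smaller $p$-values, so the density is nondecreasing and \eqref{A} holds. The argument for $p_k^+$ is symmetric.

With $C_k$ the usual order-statistic interval and $h=\infty$, Theorem~\ref{t:valid} gives distribution-free simultaneous rank intervals for all sample sizes.

\section{Conclusion}

In exponential power location models with comparable known scales, the local minimax total length of simultaneous rank intervals is given to first order by \eqref{bench}. One finite-sample valid procedure attains it around every score vector.

The results have three limits. Validity needs independent populations, so it does not extend to the general regression and Plackett--Luce designs of \citet{cx}. For the quantile model we prove validity but not optimality. Finally, the comparisons of length are asymptotic in $K$ with slowly vanishing remainders, and we do not claim a gain for small tables.

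\begin{thebibliography}{99}
\bibitem[Al Mohamad et al.(2022)]{amgz} Al Mohamad, D., Goeman, J.~J. and van Zwet, E.~W. (2022). Simultaneous confidence intervals for ranks with application to ranking institutions. \emph{Biometrics} 78. Preprint arXiv:1812.05507.
\bibitem[Al Mohamad et al.(2021)]{amzsg} Al Mohamad, D., van Zwet, E., Solari, A. and Goeman, J. (2021). Simultaneous confidence intervals for ranks using the partitioning principle. \emph{Electron. J. Statist.} 15, 2608--2646.
\bibitem[Benjamini and Heller(2008)]{bh} Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. \emph{Biometrics} 64.
\bibitem[Berger and Boos(1994)]{bb} Berger, R.~L. and Boos, D.~D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.
\bibitem[Chandra and Xie(2025)]{cx} Chandra, O. and Xie, M. (2025). Finite-sample valid rank confidence sets for a broad class of statistical and machine learning models. arXiv:2512.00316.
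\bibitem[Chen et al.(2021)]{cgz} Chen, P., Gao, C. and Zhang, A.~Y. (2021). Optimal full ranking from pairwise comparisons. arXiv:2101.08421.
\bibitem[Ellis et al.(2020)]{epg} Ellis, J.~L., Pecanka, J. and Goeman, J.~J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. \emph{Biostatistics} 21.
\bibitem[Fan et al.(2022)]{fan} Fan, J., Lou, Z., Wang, W. and Yu, M. (2022). Ranking inferences based on the top choice of multiway comparisons. arXiv:2211.11957.
\bibitem[Goeman and Solari(2011)]{gs} Goeman, J.~J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26.
\bibitem[H\'ajek(1972)]{hajek} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1.
\bibitem[Heller and Solari(2024)]{hs} Heller, R. and Solari, A. (2024). Simultaneous directional inference. \emph{J. R. Statist. Soc. B} 86.
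\bibitem[Klein et al.(2020)]{klein} Klein, M., Wright, T. and Wieczorek, J. (2020). A joint confidence region for an overall ranking of populations. \emph{J. R. Statist. Soc. C} 69.
\bibitem[Li et al.(2026)]{li} Li, J., Simchi-Levi, D. and Sun, W.~W. (2026). Low rank for rank: Uncertainty-aware task-specific LLM ranking under sparse pairwise comparisons. arXiv:2605.29395.
\bibitem[Neuhof and Benjamini(2026)]{neuhof} Neuhof, B. and Benjamini, Y. (2026). Quantifying ranking uncertainty in LLM benchmarks. arXiv:2607.16259.
\bibitem[Vovk and Wang(2021)]{vw} Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. \emph{Ann. Statist.} 49.
\bibitem[Xie and Wang(2022)]{xw} Xie, M. and Wang, P. (2022). Repro samples method for finite- and large-sample inferences. arXiv:2206.06421.
\bibitem[Zhao et al.(2019)]{zss} Zhao, Q., Small, D.~S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.} 114.
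\bibitem[Zrnic and Fithian(2024)]{zf} Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. \emph{Ann. Statist.} 52.
\end{thebibliography}

\section{Appendix}
\subsection*{Proofs}

\begin{proof}[Proof of Theorem~\ref{t:valid}]
Let $p$ satisfy \eqref{A}. Given $p\le1/2$, the variable $2p$ is stochastically at least uniform. The function $\gamma x^{\gamma-1}$ decreases and integrates to one over $(0,1)$. Hence $\EE f(p)\le1$.

Let $t_i$ be the grid point with $t_i\le\theta_i<t_i+\eta$, and let $S_i=\{j\ne i:\theta_j\ge\theta_i\}$. Both are nonrandom. Every factor in
\[
T_i^-=e_i^+(t_i+\eta)\Big\{1+\prod_{j\in S_i}e_j^-(t_i)\Big\}
\]
comes from a true hypothesis, and different factors use different populations. Thus $\EE T_i^-\le2$, and Markov's inequality gives $\PP\{T_i^-\ge8/(\alpha w_i)\}\le\alpha w_i/4$. The same bound holds for the mirror statistic $T_i^+$ built from $\{j\ne i:\theta_j\le\theta_i\}$.

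Since $\sum_iw_i=1$, with probability at least $1-\alpha/2-\alpha/2$ we have $\theta_i\in C_i$ and $T_i^\pm<8/(\alpha w_i)$ for all $i$. On this event $t_i\in\mathcal T_i$ and $\hat w_i\le w_i$, so $(t_i,S_i)$ satisfies \eqref{feas}. Therefore $K-M_i^-\le K-|S_i|=\underline r_i(\bt)$. In the same way $1+M_i^+\ge\overline r_i(\bt)$.
\end{proof}

From now on $K$ is large and
\[
\Lambda=\log K,\qquad H=\Delta\lambda,\qquad \psi(z)=z_+^a/a,\qquad D=\lambda\Lambda^{-1/(4a)}.
\]
Then $h=15H$, $\psi(\lambda)=\Lambda$, $\psi(D)=\Lambda^{3/4}$, $D\to\infty$ and $D=o(\lambda)$. Since $(z+u)^a\ge z^a+u^a$ for $z,u\ge0$,
\begin{equation}\label{tail}
\PP(|U_k|>z)\le e^{-\psi(z)},\qquad z\ge0.
\end{equation}
The quantities $V_i,n_i,N,w_i,\rho_i$ always refer to the center $\bt$. Partition the line into consecutive half-open blocks of length $\lambda/6$. Call $i$ \emph{regular} if the block of $\theta_i$ contains at least $n_i/\Lambda$ of the scores.

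\begin{lemma}\label{l:count}
Let $K\ge8$ and $\kappa=2\lceil180\Delta\rceil+1$. For every $\bt$:
\begin{enumerate}
\item[(a)] $K^{-2}\le w_i\le K^{-1/3}$, and hence $\lambda/3\le\rho_i\le2\lambda$.
\item[(b)] $\#\{(j,l):|\theta_j-\theta_l|\le2h\}\le\kappa N$.
\item[(c)] $\cL(\bt;c)\ge N/\kappa$ for $c\ge1/2$, and $\ell_i(c)\le n_i$ for $c\le1$.
\item[(d)] $\sum_{i\text{ not regular}}n_i\le\kappa^2N/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The lower bound follows from $n_i\ge1$ and $N\le K^2$. The set $V_i$ splits into two groups whose scores have diameter at most $h$, so $N\ge n_i^2/2$. Also $N\ge K$. Multiplying gives $w_i\le\sqrt{2/K}\le K^{-1/3}$.

(b) Let $x_Q$ be the number of scores in block $Q$, and let $T=\sum_Qx_Q^2\le N$. Scores within $2h$ of a score in $Q$ lie in the $\kappa$ blocks centered at $Q$. By $x_Qx_{Q'}\le(x_Q^2+x_{Q'}^2)/2$, the count in (b) is at most $\kappa T$. This proves (b) and also shows $N\le\kappa T$.

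(c) For $c\ge1/2$ the ball allows coordinate $i$ to move by $\lambda/6$ in either direction. So $\ell_i(c)$ is at least the count of its block, and $\cL(\bt;c)\ge T\ge N/\kappa$. For $c\le1$ no coordinate moves by more than $2H$. Populations outside $V_i$ then stay strictly on their side of $i$, which gives $\ell_i(c)\le n_i$.

(d) Let $\bar x_Q$ be the total count of the $\kappa$ blocks centered at $Q$. Every $i$ in $Q$ has $n_i\le\bar x_Q$. If one of them is not regular, then $x_Q<\bar x_Q/\Lambda$. The sum is therefore at most $\sum_Q\bar x_Q^2/\Lambda$, which is at most $\kappa^2T/\Lambda$ by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{l:path}
Call $j$ \emph{noisy} if $|Y_j-\theta_j|>\sigma_jD$. Fix $\varepsilon>0$. Uniformly over all $\bm Y$ with $\max_j|Y_j-\theta_j|\le5H$,
\[
\Len(\bm I)\le\cL(\bt;1+\varepsilon)+5\sum_{j\text{ noisy}}n_j+o(N).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.} By \eqref{tail}, $C_j$ has half-width at most $1.5H$, so it lies within $6.5H$ of $\theta_j$. The numerator of $\hat w_i$ therefore counts all populations in the block of $\theta_i$. The denominator is at most $\kappa N$ by Lemma~\ref{l:count}(b). Also $\hat w_i\ge K^{-2}$ always. With $b_i=\log\{8/(\alpha\hat w_i)\}$ we obtain
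\begin{equation}\label{b}
b_i\le2\Lambda+O(1)\ \text{ for all }i,\qquad
b_i\le\psi(\rho_i)+O(\log\Lambda)\ \text{ for regular }i.
\end{equation}

\emph{Step 2: consequences of \eqref{feas}.} Let $(t,S)$ attain $M_i^-$. Such a pair exists, because the cell containing $Y_i$ satisfies \eqref{feas} with $S=\emptyset$. We have $|t-\theta_i|\le7H$. Put
\[
z_0=(Y_i-t-1)/\sigma_i,\qquad z_j=(t-Y_j)/\sigma_j\quad(j\in S),\qquad g=\log(1/\gamma)=O(\log\Lambda).
\]
Each e-value in \eqref{feas} is $f(1-F(z))$ for the corresponding $z$. Its logarithm is $0$ if $z<0$. By \eqref{tail} it is at least $(1-\gamma)\psi(z)-g$ if $z\ge0$.

Call $j\in S$ \emph{deep} if $z_j>D$. For deep $j$ the logarithm is at least $(1-\gamma')\psi(z_j)$, where $\gamma'=\gamma+g\Lambda^{-3/4}=o(1)$. If $0\le z_j\le D$, then $|\theta_j-\theta_i|\le13H$, so there are at most $n_i-1$ such $j$. Each of the two summands on the left of \eqref{feas} is below $e^{b_i}$. Hence
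\begin{align}
(1-\gamma')\,\psi(z_0)&\le b_i+g,\label{own}\\
(1-\gamma')\Big\{\psi(z_0)+\sum_{j\text{ deep}}\psi(z_j)\Big\}&\le b_i+gn_i.\label{joint}
\end{align}

\emph{Step 3: a bound for every $i$.} Call $j\in S$ \emph{far} if $\theta_j<\theta_i-h$. A far $j$ has $z_j>3\lambda$, so it is deep and $\psi(z_j)>3\Lambda$. By \eqref{b} and \eqref{joint}, the number of far populations is at most $2/3+o(n_i)\le n_i$. Thus
\[
M_i^-\le\#\{j\ne i:\theta_j\ge\theta_i-h\}+n_i.
\]
The mirror bound holds for $M_i^+$, and the two counts add up to $K+n_i-2$. Therefore
\begin{equation}\label{crude}
|I_i|=(M_i^-+M_i^+-K+2)_+\le3n_i.
\end{equation}

\emph{Step 4: a sharp bound when $i$ is regular and not noisy.} Let $\nu_i$ be the number of noisy members of $V_i$. We choose $S'\subseteq S$ as follows.

If $n_i\le\Lambda^{1/2}$, delete from $S$ the noisy members of $V_i$. Here $gn_i=o(\Lambda)$, so \eqref{joint} shows that there are no far populations.

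If $n_i>\Lambda^{1/2}$, delete the noisy members of $V_i$ and also all deep populations. By \eqref{joint}, the number of deep populations is $O\{(\Lambda+gn_i)\Lambda^{-3/4}\}=o(n_i)$.

In both cases $|S'|\ge|S|-\nu_i-o(n_i)$, and each $j\in S'$ either is not noisy or has $\theta_j>\theta_i+h>t$. Use \eqref{joint} in the first case and \eqref{own} in the second. Together with \eqref{b} and $\psi(\rho_i)\ge\Lambda/3$, this gives
\begin{equation}\label{cost}
\psi(z_0)+\sum_{j\in S'\text{ deep}}\psi(z_j)\le(1+o(1))\,\psi(\rho_i).
\end{equation}

Let $t^*=t-2\Delta D$. Define $\bm x$ by $x_i=\min(\theta_i,t^*)$, by $x_j=\max(\theta_j,t^*)$ for $j\in S'$, and by $x_j=\theta_j$ otherwise. If $j\in S'$ is not noisy, then $(t^*-\theta_j)/\sigma_j\le z_j-D$. So among the members of $S'$ only deep ones move, each by at most $\sigma_jz_j$. Also $|x_i-\theta_i|/\sigma_i\le(z_0)_++O(D)$. The triangle inequality and \eqref{cost} give
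\[
\|\bm x-\bt\|\le(1+o(1))\rho_i+O(D)\le(1+\varepsilon)\rho_i.
\]
Under $\bm x$ all of $S'$ lies at or above population $i$. Hence
\[
\underline o_i(1+\varepsilon)\le K-|S'|\le K-M_i^-+\nu_i+o(n_i).
\]
With the mirror inequality, $|I_i|\le\ell_i(1+\varepsilon)+2\nu_i+o(n_i)$.

\emph{Step 5: summation.} Since $j\in V_i$ if and only if $i\in V_j$, we have $\sum_i\nu_i=\sum_{j\text{ noisy}}n_j$. Sum the bound of Step~4 where it applies and use \eqref{crude} elsewhere. The populations that are not regular contribute $o(N)$ by Lemma~\ref{l:count}(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let the data come from $\bv\in\cN(\bt)$. By \eqref{tail}, the event $\max_k|U_k|>3\lambda$ has probability at most $K^{-2}$. Since $\Len(\bm I)\le K^2$, it contributes at most $1=o(N)$ to the expected length. Outside it, $\max_j|Y_j-\theta_j|\le5H$ and Lemma~\ref{l:path} applies.

A population is noisy only if $\vartheta_j\ne\theta_j$ or $|U_j|>D$. Thus
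\[
\EE_{\bv}\sum_{j\text{ noisy}}n_j\le\{\delta+\PP(|U_1|>D)\}N=o(N).
\]
It follows that $\EE_{\bv}\{\Len(\bm I)-\cL(\bt;1+\varepsilon)\}_+=o(N)$. Lemma~\ref{l:count}(c) completes the proof.
\end{proof}

The next lemma shows that an extreme rank can be reached by moving a bounded number of scores. A subscript $A$ restricts a vector, and the norm, to the coordinates in $A$.

\begin{lemma}\label{l:move}
Fix $\varepsilon\in(0,1/2]$ and put $m=1+\lceil(4\Delta/\varepsilon)^a\rceil$. For large $K$ and every $i$, there are a set $A\ni i$ with $|A|\le m$ and a product $X\subset\mathbb R^A$ of unit intervals such that every $\bm x\in X$ has the following properties.
\begin{enumerate}
\item[(a)] $\|\bm x-\bt_A\|\le(1-\varepsilon/2)\rho_i$. In particular $|x_j-\theta_j|\le2H$ for $j\in A$.
\item[(b)] For $j\in A$, both $\theta_j$ and $x_j$ are within $4H$ of $\theta_i$.
\item[(c)] If $\max_k|\vartheta_k-\theta_k|\le2H$, and $\bv'$ is $\bv$ with $\bv_A$ replaced by $\bm x$, then
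\[
\underline r_i(\bv')\le\underline o_i(1-\varepsilon)+\#\{j\in V_i:\vartheta_j\ne\theta_j\}.
\]
\end{enumerate}
The mirror statement holds for $\overline r_i$ and $\overline o_i$.
\end{lemma}

\begin{proof}
Let $\bt^*$ attain $\underline o_i(1-\varepsilon)$, and put $S=\{j\ne i:\theta_j^*\ge\theta_i^*\}$. Then $\underline o_i(1-\varepsilon)=K-|S|$. Each coordinate of $\bt^*$ is within $2H$ of that of $\bt$, so $\theta_j\ge\theta_i-4H$ for $j\in S$. Define
\[
t=\min(\theta_i^*,\theta_i)-\varepsilon\rho_i/4,\qquad A=\{i\}\cup\{j\in S:\theta_j<t\}.
\]
Each $j\in A\setminus\{i\}$ has $(\theta_j^*-\theta_j)/\sigma_j>\varepsilon\rho_i/(4\Delta)$. Since $\|\bt^*-\bt\|\le\rho_i$, we get $|A|\le m$. Let $X$ be given by $x_i\in[t-1,t]$ and $x_j\in[t,t+1]$ for $j\in A\setminus\{i\}$.

We have $|x_j-\theta_j|\le|\theta_j^*-\theta_j|+1$ for $j\ne i$, and $|x_i-\theta_i|\le|\theta_i^*-\theta_i|+\varepsilon\rho_i/4+1$. Thus $\|\bm x-\bt_A\|\le(1-3\varepsilon/4)\rho_i+m$, which gives (a) for large $K$.

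By (a), $\theta_i-2H\le t-1$. Also $t\le\theta_i$, and $\theta_i-4H\le\theta_j\le\theta_i$ for $j\in A$. This gives (b).

For (c), let $j\in S$. If $j\in A$, then $\vartheta'_j\ge t$ by construction. If $j\notin A$ and $\vartheta_j=\theta_j$, then $\vartheta_j'\ge t$ by the definition of $A$. If $j\notin V_i$, then $\theta_j>\theta_i+h$ and again $\vartheta'_j\ge t$. Since $\vartheta'_i\le t$, the only members of $S$ that can fall below population $i$ are those counted in (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We put a prior on the scores and compare configurations that are covered with configurations in which only a few ranks are missed by a wide margin. By conditioning on any auxiliary randomness, we may take $\bm J$ to be a function of $\bm Y$.

\emph{Step 1: the prior.} Draw the $\vartheta_k$ independently. With probability $1-\delta^2$ let $\vartheta_k=\theta_k$, and otherwise let $\vartheta_k$ be uniform on $[\theta_k-2H,\theta_k+2H]$. Write $\PP$ for the joint law of $(\bv,\bm Y)$. Markov's inequality gives $\PP\{\bv\in\cN(\bt)\}\ge1-\delta$. If $\bt$ has distinct entries, then so does $\bv$ almost surely.

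Put $\xi=\varepsilon/\kappa$, and evaluate $\ell_i,\underline o_i,\overline o_i$ at $c=1-\varepsilon$. Let $\Omega$ be the event that $\bm J$ covers $\bv$, and let
\[
\Omega_0=\{\Len(\bm J)<\cL(\bt;1-\varepsilon)-\xi N\}.
\]
By Lemma~\ref{l:count}(c), $\xi N\le\varepsilon\cL(\bt;1-\varepsilon)$. It therefore suffices to prove $\PP(\Omega\cap\Omega_0)=o(1)$.

\emph{Step 2: many endpoints are too tight.} Index the $2K$ endpoints by $\mu=(i,\pm)$, and write $w_\mu=w_i$. Define the events
\[
Z_{(i,-)}=\{\underline J_i>\underline o_i+\xi n_i/4\},\qquad
Z_{(i,+)}=\{\overline J_i<\overline o_i-\xi n_i/4\},
\]
which depend only on $\bm Y$. If neither occurs, then $\ell_i-|J_i|\le\xi n_i/2$. In any case $\ell_i-|J_i|\le n_i$. Summing over $i$ shows that
\begin{equation}\label{tight}
\sum_\mu w_\mu\mathbf 1_{Z_\mu}>\xi/2\qquad\text{on }\Omega_0.
\end{equation}

\emph{Step 3: moving a few scores.} For each $\mu$, take $A$ and $X$ from Lemma~\ref{l:move} or its mirror. Let $G_\mu$ be the event that
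\[
\bv_A=\bt_A,\qquad |Y_j-\theta_j|\le\sigma_jD\ \ (j\in A),\qquad
\#\{j\in V_i:\vartheta_j\ne\theta_j\}\le\xi n_i/8.
\]
Then $\PP(G_\mu^c)\le m\delta^2+m\PP(|U_1|>D)+8\delta^2/\xi=o(1)$. Define the set of populations missed by a wide margin,
\[
\mathcal M(\bv,\bm Y)=\Big\{k:\ \max\big(\underline J_k-\underline r_k(\bv),\ \overline r_k(\bv)-\overline J_k\big)>\xi n_k/8\Big\}.
\]
Put $m'=m+8m/\xi$ and $F_i=\{i\in\mathcal M,\ |\mathcal M|\le m'\}$. At most $m'$ of the events $F_i$ occur together, so
\begin{equation}\label{few}
\sum_i\PP(F_i)\le m'.
\end{equation}

Take $(\bv,\bm Y)\in\Omega\cap G_\mu\cap Z_\mu$, and form $\bv'$ by replacing $\bv_A$ with any $\bm x\in X$. We claim that $(\bv',\bm Y)\in F_i$.

By Lemma~\ref{l:move}(c) and the definitions of $G_\mu$ and $Z_\mu$, population $i$ is missed by more than $\xi n_i/4-\xi n_i/8$. So $i\in\mathcal M(\bv',\bm Y)$.

Now let $k\in\mathcal M(\bv',\bm Y)\setminus A$. Its ranks were covered before the move and changed by at most $m$, so $n_k<8m/\xi$. They did change, so Lemma~\ref{l:move}(b) gives $|\vartheta_k-\theta_i|\le4H$, and hence $|\theta_k-\theta_i|\le6H$. Any two such populations have $\theta$-values within $12H\le h$ of each other. Thus $\mathcal M(\bv',\bm Y)\setminus A\subseteq V_k$, which has fewer than $8m/\xi$ elements. This proves the claim.

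\emph{Step 4: the cost of the move.} The event $\Omega\cap G_\mu\cap Z_\mu$ has the form $\{\bv_A=\bt_A,\ (\bv_{A^c},\bm Y)\in W\}$ for a measurable set $W$. By Step~3,
\[
\{\bv_A\in X,\ (\bv_{A^c},\bm Y)\in W\}\subseteq F_i.
\]
We compare the probabilities of these two events. The prior is a product measure. It gives $\{\bv_A=\bt_A\}$ mass at most one. By Lemma~\ref{l:move}(a), it gives $\{\bv_A\in X\}$ mass at least $\{\delta^2/(4H)\}^m=K^{-o(1)}$.

On $W$, for $\bm x\in X$, we have $\|\bm Y_A-\bm x\|\le(1-\varepsilon/2)\rho_i+mD\le(1-\varepsilon/4)\rho_i$. The ratio of the likelihood at $\bv_A=\bm x$ to that at $\bv_A=\bt_A$ is therefore at least
\[
\exp\big(-\|\bm Y_A-\bm x\|^a/a\big)\ge w_i^{1-\varepsilon/4}\ge w_iK^{\varepsilon/12},
\]
where the last step uses Lemma~\ref{l:count}(a). Integrating over $W$ gives
\begin{equation}\label{switch}
\PP(F_i)\ge K^{\varepsilon/12-o(1)}\,w_i\,\PP(\Omega\cap G_\mu\cap Z_\mu).
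\end{equation}

\emph{Step 5: conclusion.} Combine \eqref{tight}, \eqref{switch} and \eqref{few}, and use $\sum_\mu w_\mu=2$:
\[
\frac\xi2\,\PP(\Omega\cap\Omega_0)\le\sum_\mu w_\mu\PP(\Omega\cap Z_\mu)
\le2m'K^{-\varepsilon/12+o(1)}+\sum_\mu w_\mu\PP(G_\mu^c)=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:grid}]
(a) All $n_i$ have order $h/s$. So $w_i$ has order $1/K$, and $\rho_i\sim\lambda$ uniformly in $i$. Moving coordinate $i$ alone gives the first inequality below. The second holds because, within the ball, at most $\varepsilon^{-a}$ coordinates move by more than $\varepsilon c\rho_i$:
\[
\#\{j:|\theta_j-\theta_i|\le c\rho_i\}\le\ell_i(c)\le\#\{j:|\theta_j-\theta_i|\le(1+\varepsilon)c\rho_i\}+2\varepsilon^{-a}.
\]
Sum over $i$, use $\lambda/s\to\infty$ and $\lambda/s=o(K)$, and let $\varepsilon\downarrow0$. This gives $\cL(\bt;c)\sim cL_K$. Theorem~\ref{t:upper} then bounds the expected length.

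For (b) and (c), note that $\Len(\bm J^q)=\#\{(i,j):|Y_i-Y_j|\le q\}$. Suppose $q\ge(c-o(1))\lambda$. Each pair with $|\theta_i-\theta_j|\le(c-\varepsilon)\lambda$ is then counted with probability $1-o(1)$. Hence $\EE_{\bt}\Len(\bm J^q)\ge(c-o(1))L_K$, and it remains to bound $q$ from below. We use $\log\PP(U_1>x)\sim-x^a/a$ as $x\to\infty$.

(b) The range of $U_1,\dots,U_K$, divided by $\lambda$, tends to $2$ in probability. So $q\ge(2-o(1))\lambda$.

(c) Fix $\varepsilon\in(0,1)$. Put $b=(1-\varepsilon)2^{-1/a}\lambda$, $p=\PP(U_1>b)$ and $k_0=\lfloor Kp/2\rfloor$. Then $Kp^2\to\infty$. With probability tending to one, at least $k_0$ of the $U_j$ are below $-b$, and some $i\le k_0$ has $U_i>b$. Take true scores $0<\vartheta_1<\dots<\vartheta_K<1$. If $q\le2b-1$, the lower endpoint of $J_i^q$ is then at least $k_0+1$, which exceeds the true rank $i$. Coverage $1-\alpha$ thus forces $q>2b-1$ for large $K$. Hence $q\ge(2^{1-1/a}-o(1))\lambda$.
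\end{proof}

\end{document}
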